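# Supervised Topic Modeling When the Vocabulary Exceeds the Corpus: Optimal Rates and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Summary.** The minimax rate of Wu, Zhang and Cai for log-contrast regression on topic proportions does not involve the vocabulary size $p$. This paper asks how large $p$ can be. For a fixed number $K$ of topics, we show that the document length $N$ in that rate must be replaced by an effective length: the number of words in a document that recur in the corpus. The upper and lower bounds match up to constants, for general word frequencies and any number of unlabeled documents, once the effective length is logarithmic in the number of labels. For $n$ labeled documents and words of comparable frequency, the topics cannot be estimated when $p\gg nN$, but the regression coefficients can be estimated well beyond that point. With three or more topics, and $N\to\infty$, the limit is $p\asymp nN^2$. With two topics and Gaussian labels it is $p\asymp n^2N^2$, even when each document has a single word.

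*Keywords*: Supervised topic modeling, large vocabulary, sample coverage, semi-supervised learning, minimax optimality

## 1. Introduction

Regression on text usually proceeds in two stages. One estimates the topics, and then regresses the labels on the fitted topic proportions. Wu, Zhang and Cai (henceforth WZC) gave a minimax theory for this problem in a log-contrast generalized linear model (GLM). For $n$ documents of length $N$, bounded $K$ and label dispersion $\sigma^2$, their rate for the squared error is $\sigma^2/n+1/(nN)$.

The vocabulary size is absent from this rate, although their procedure needs an accurate estimate of a $p\times K$ topic matrix. When the "words" are phrases or genomic substrings, $p$ can exceed the length of the whole corpus. Most observed words then occur once, and no accurate estimate of the topics exists. We study whether the regression coefficients can still be learned, and at what rate.

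### 1.1. Problem Formulation

There are $M\ge n$ documents, of which the first $n$ are labeled. The topic proportions $W_1,\dots,W_M$ are i.i.d. from an unknown law $G$ on the simplex in $\mathbb R^K$. The columns of the unknown matrix $A\in\mathbb R^{p\times K}$ are probability vectors. Given $W_i$, the tokens $x_{i1},\dots,x_{iN}\in[p]$ are i.i.d. from $AW_i$. The label is conditionally independent of the tokens and has density

$$\exp\{(y\eta_i-\psi(\eta_i))/\sigma^2\},\qquad \eta_i=\beta^\top\log W_i, \tag{1}$$

with respect to a base measure. The known function $\psi$ is real analytic on $\mathbb R$ with $\ddot\psi>0$. This covers linear, logistic and Poisson regression.

Word frequencies are described by a known probability vector $h$ with $h_1\ge\dots\ge h_p>0$, which need only be correct up to a constant factor. The *flat* case is $h_j=1/p$. Put

$$T=MN,\qquad \omega_j=\frac1{h_j+1/T},\qquad \pi=\sum_j\omega_jh_j^2,\qquad N_*=N\pi .$$

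We have $\pi\asymp\sum_jh_j\min(1,Th_j)$. Thus $\pi$ has the order of the sample coverage of Good (1953), and $N_*$ has the order of the number of tokens in a document whose word recurs in the corpus.

Fix $K\ge2$ and a small $\kappa>0$, and let $0<\sigma\le1/\kappa$. The parameter space $\Theta$ consists of all $(A,G,\beta)$ satisfying the following conditions.

- **(C1)** $A_{jk}\le h_j/\kappa$, and $\Gamma:=\pi^{-1}A^\top\Omega A\succeq\kappa I$, where $\Omega=\mathrm{diag}(\omega)$.
- **(C2)** $G$ is supported on $\{w:\min_kw_k\ge\kappa\}$, and $G\ge\kappa\,\mathrm{Unif}(\mathcal B)$ for some ball $\mathcal B$ of radius $\kappa$ in the simplex.
- **(C3)** $\mathbf 1^\top\beta=0$ and $\|\beta\|\le1/\kappa$.

In the flat case, (C1) says that $A$ has entries $O(1/p)$ and a bounded condition number. Topics have no intrinsic order, so the loss is $d(b,\beta)=\min_\Pi\|b-\Pi\beta\|$, where $\Pi$ ranges over permutation matrices.

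### 1.2. Methods, Main Results, and Our Contribution

When $N_*\ge C\log n$ and no single word carries a fixed share of $\pi$, we show that the minimax rate for $d^2$ is

$$\rho=\frac{\sigma^2}n+\frac1{nN_*}.$$

In the flat case,

$$\rho=\frac{\sigma^2}n+\frac1{nN}+\frac{p}{nMN^2}. \tag{2}$$

The third term is new. It also measures the value of unlabeled documents, which WZC raise as a topic for future work.

We then find the order of the largest flat vocabulary that permits consistent estimation. For $K\ge3$ and $N\to\infty$ it is $MN^2$, however precise the labels are. For $K=2$, Gaussian labels, $M=n$ and $\beta$ bounded away from zero, the rate (2) holds for all $p=o(n^2N^2)$. Near the end of that range, almost every document shares no word with any other.

Our method never estimates $A$. It learns a word embedding whose mean over a document is a well-conditioned linear image $LW_i$. The matrix $L$ is random and need not be close to any target. It is fitted together with $\beta$, which is possible because a linear change of variables cannot disguise the coefficients of a log-contrast.

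### 1.3. Related Work

WZC allow growing $K$, sparse $\beta$ and zeros in $W$, which we do not. Their estimator of $K$ requires $K^2p\le nN$, and their Lemma 2.1 requires $N\gg p$ when word probabilities have order $1/p$. Our lower bounds therefore do not conflict with their upper bound. Ke and Wang (2024) estimate $A$ at the near-optimal $\ell_1$ rate $\sqrt{p\log n/(nN)}$ when $p\log^2n\le nN$. Tran et al. (2023) allow large $p$ under a sparsity condition that keeps $A$ estimable.

Shi et al. (2022) treat log-contrast regression when the components are counted directly. Battaglia et al. (2024) correct the first-order bias of linear regression on fitted topic shares. Jiang (2026) obtains root-$n$ inference for a linear response, Dirichlet proportions and a fixed vocabulary. Jiang also notes that a full-rank linear compression learned on an independent split preserves the coefficient, without developing a growing-vocabulary theory. Our embedding rests on the same observation. To our knowledge, no earlier result gives minimax rates for $\beta$ when $A$ cannot be estimated.

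The scale $p\asymp MN^2$ is familiar from one-sided recovery in long matrices (Florescu and Perkins, 2016; Montanari and Wu, 2022; Stephan and Zhu, 2023). Those results concern latent vectors, and the two-topic case shows that they do not determine the threshold for $\beta$. Learning with a sample size near the square root of the dimension appears in Paninski (2008), Kelly et al. (2013) and Kong and Valiant (2018).

We borrow several tools:

- the paired-word prior of Paninski (2008);
- cut-norm denoising of sparse graphs (Guédon and Vershynin, 2016);
- corrected likelihoods (Nakamura, 1990);
- Taylor expansion over independent blocks (Koltchinskii and Li, 2023);
- comparison of atomic measures by polynomial interpolation, as in Wu and Yang (2020).

### 1.4. Organization

Section 2 constructs the estimator and Section 3 states its optimality. Section 4 treats the largest admissible vocabulary. Section 5 discusses what remains open. All proofs are in the Supplement after the references.

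### 1.5. Notation

Limits are taken as $n\to\infty$, and $M,N,p,h,\sigma$ may depend on $n$. Constants $c,C,C_0,\dots$ depend only on $K,\kappa,\psi$. "With high probability" (whp) means with probability $1-o(1)$, uniformly over $\Theta$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. The least singular value is $s_{\min}$. For an $m\times m$ matrix, $\|E\|_\square=\max_{a,b\in\{\pm1\}^m}a^\top Eb$.

## 2. Estimation

Let $I_1$ contain the first $n_1=\lfloor n/2\rfloor$ documents, and let $I_0$ contain the other $m=M-n_1$. The procedure has three steps.

Step 1. Learn a word embedding from $I_0$.

Step 2. For each $i\in I_1$, construct nearly unbiased estimates of analytic functions of $LW_i$.

Step 3. Minimize a corrected negative log-likelihood over the coefficients and the unknown linear map.

### 2.1. The Word Embedding

**Algorithm 1.**

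1. Cut each document in $I_0$ into three blocks of $N_1=\lfloor N/3\rfloor$ tokens. Let $X^{(1)},X^{(2)},X^{(3)}$ be the $p\times m$ count matrices.
2. Put $D=N_*^{1/3}$. Obtain $\tilde X^{(1)}$ from $X^{(1)}$ by keeping only the first $D_j=\lceil D(1+Th_j)\rceil$ occurrences of each word $j$, counted across all documents.
3. Form $H=(\pi N_1^2)^{-1}\tilde X^{(1)\top}\Omega X^{(2)}$.
4. Among symmetric matrices with entries in $[0,\kappa^{-2}]$, find $\hat H$ minimizing $\|\hat H-H\|_\square$ to within a factor of two.
5. Let $U\in\mathbb R^{m\times K}$ hold the top $K$ eigenvectors of $\hat H$, and set $\xi_i=\sqrt m\,U_{i\cdot}^\top$.
6. Output
$$v_j=\frac{\omega_j}{\pi mN_1}\sum_{i\in I_0}X^{(3)}_{ji}\,\xi_i\in\mathbb R^K,\qquad j\in[p]. \tag{3}$$

Line 4 can be done by semidefinite programming, through Grothendieck's inequality (Alon and Naor, 2006). Write $L=\sum_jv_jA_{j\cdot}\in\mathbb R^{K\times K}$.

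**Proposition 2.1.** *There are constants $C_0,C_1$ such that, if $N_*\ge C_0$, then whp*
$$\|L\|\le C_1,\qquad\|L^{-1}\|\le C_1,\qquad\sum_jh_j\|v_j\|^2\le C_1/\pi. \tag{4}$$

Fix an embedding satisfying (4), and let $i\in I_1$. Given $W_i$, the vectors $v_{x_{it}}$ are i.i.d. with mean $Z_i=LW_i$ and second moment at most $C/\pi$. An average of order $N/r$ of them therefore has mean squared error at most $Cr/N_*$.

### 2.2. Debiased Evaluation

Let $\ell=\lceil16\log n\rceil$. Cut the first half of document $i\in I_1$ into $\ell$ equal blocks, discarding any remainder. Let $\tilde Z_i$ be the coordinatewise median of the block averages of $v_{x_{it}}$. For each $r\le\ell$, cut the second half into $r$ equal blocks, with averages $\bar Z_{ir1},\dots,\bar Z_{irr}$. For $F$ analytic near $\tilde Z_i$, define

$$\mathcal T_iF=\sum_{r=0}^{\ell}\frac1{r!}\Big\langle\nabla^rF(\tilde Z_i),\ \bigotimes_{l=1}^r(\bar Z_{irl}-\tilde Z_i)\Big\rangle .$$

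Given $W_i$ and $\tilde Z_i$, this is unbiased for the Taylor polynomial of $F$ about $\tilde Z_i$, evaluated at $Z_i$.

### 2.3. Estimation of $\beta$

Let $\mathcal F$ consist of the functions $f(z)=b^\top\log(Qz)$ such that $b$ satisfies (C3), $\|Q\|,\|Q^{-1}\|\le C_1$, and $(Q\tilde Z_i)_k\ge\kappa/2$ for all $k$ and all $i\in I_1$. Define

$$\hat f\in\arg\min_{f\in\mathcal F}\ \frac1{n_1}\sum_{i\in I_1}\{\mathcal T_i(\psi\circ f)-y_i\mathcal T_if\}. \tag{5}$$

The estimator $\hat\beta$ is the vector $b$ of $\hat f$, or zero if $\mathcal F$ is empty. The next lemma explains why the unknown matrix costs only a constant factor. It requires no lower bound on the coefficients or on their gaps.

**Lemma 2.2.** *Fix $\lambda>0$. Let $b,\beta$ satisfy (C3) and let $\|R\|,\|R^{-1}\|\le1/\lambda$. Define $g(w)=b^\top\log(Rw)-\beta^\top\log w$ on*
$$\mathcal U=\{w\in\mathbb C^K:\ \|w\|\le1/\lambda,\ \mathrm{Re}\,w_k\ge\lambda,\ \mathrm{Re}(Rw)_k\ge\lambda\ \text{for all }k\}.$$
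*If $\mathcal U$ contains a ball $\mathcal B'$ of radius $\kappa/2$ in the simplex, then*
$$d(b,\beta)+\sup_{\mathcal U}\,(|g|+\|\nabla g\|)\le C_\lambda\sup_{\mathcal B'}|g| .$$

## 3. Estimation Optimality

**Theorem 3.1.** *There are constants $C_0,C$ such that, if $N_*\ge C_0\log n$, then for every $t>0$,*
$$\sup_\Theta\mathbb P\{d^2(\hat\beta,\beta)>t\rho\}\le C/t+o(1).$$

**Theorem 3.2.** *Let $\kappa$ be sufficiently small in terms of $K$, and suppose $\omega_1h_1^2=o(\pi)$. Suppose also that $M=n$ or $N_*\ge1$. Then for large $n$,*
$$\inf_{\hat\beta}\sup_\Theta\mathbb P\{d^2(\hat\beta,\beta)\ge c\min(1,\rho)\}\ge1/3 .$$

Minimax rates are understood in this sense of convergence in probability. The upper bound does not use anchor words. The lower bound holds even if every topic has anchor words of total probability at least $2^{-K}$.

**Corollary 3.3.** *In the flat case, suppose $p\to\infty$ and $\min(N,MN^2/p)\ge2C_0\log n$. Then the minimax rate is (2).*

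Indeed, in this case $1/N_*=1/N+p/(MN^2)$ and $\omega_1h_1^2/\pi=1/p$.

**Remark 1.** The corollary includes the range $MN\ll p\le cMN^2/\log n$. In that range, under the prior used for the lower bound, every estimator satisfies $\min_{k,l}\|\hat A_{\cdot k}-A_{\cdot l}\|_1\ge1-o_P(1)$; see Section S.4. This is the error of guessing the uniform distribution.

**Remark 2.** Let $h_j\propto j^{-a}$ and $p^{1-a}\le T\le p$. Summation gives $\pi\asymp T/p$ for $0\le a<1/2$, and $\pi\asymp(T/p)^{(1-a)/a}$ for $1/2<a<1$. For $a=1$, $\pi\asymp1$ whenever $p$ is polynomial in $T$. Under Zipf's law and (C1), the rate of WZC therefore persists for every polynomial vocabulary size, provided $N\ge C\log n$.

## 4. The Largest Admissible Vocabulary

For three or more topics, the logarithm in Theorem 3.1 is not needed for consistency, and the remaining condition is necessary up to a constant.

**Theorem 4.1.**

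*(i) Suppose $N\to\infty$ and $N_*\ge C_0$. Then some estimator satisfies $d(\hat\beta,\beta)\to0$ in probability, uniformly over $\Theta$. In the flat case it suffices that $N\to\infty$ and $p\le MN^2/(2C_0)$.*

*(ii) Let $K\ge3$, let $h$ be flat, and suppose $p\ge10MN^2$. Let $\beta,\beta'$ be any zero-sum vectors such that $\beta_1,\beta_2,\beta_1',\beta_2'$ are nonzero and have the same sign. If $\kappa$ is small enough in terms of $\beta,\beta'$, then for large $n$, every estimator has error at least $d(\beta,\beta')/2$ with probability at least $1/3$ at some point of $\Theta$ with coefficient $\beta$ or $\beta'$.*

Part (ii) holds for every $N$, $\psi$ and $\sigma$. After reordering, it applies to $\beta$ and $2\beta$ whenever $\beta$ has three nonzero coordinates. Its proof uses the fact that a log-contrast is not monotone along an exchange of mass between two topics whose coefficients have the same sign.

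With two topics, the zero-sum constraint excludes such a pair, and the labels can supply the embedding. Let $M=n$. Define $v_j$ by (3) with $\xi_i=(1,\tanh y_i)^\top$, using all $N$ tokens in place of the third block. For $i\in I_1$, let $\bar Z_i$ be the average of $v_{x_{it}}$ over the whole document, and put

$$\hat\mu(s)=\frac1{n_1}\sum_{i\in I_1}e^{sy_i-s^2\sigma^2/2}\,\bar Z_i .$$

Minimize

$$\int_0^1\{q_1^\top\hat\mu(s)-q_2^\top\hat\mu(s+a)\}^2\,ds \tag{6}$$

over $a\in\mathcal J=[\sqrt2\kappa,\sqrt2/\kappa]$ and unit vectors $(q_1,q_2)\in\mathbb R^4$. Set $\hat\beta=(1,-1)^\top/\hat a$.

**Theorem 4.2.** *Let $K=2$ and $M=n$, and let $y_i\mid W_i\sim N(\eta_i,\sigma^2)$ with $\sigma$ known. For any $N\ge1$ and any $h$ with $nN_*\to\infty$,*
$$\sup_{\Theta\cap\{\|\beta\|\ge\kappa\}}\mathbb P\{d^2(\hat\beta,\beta)>t\rho\}\le C/t+o(1).$$

Theorem 3.2 holds on this smaller class too. In the flat case, consistent estimation is therefore possible if and only if $p=o(n^2N^2)$.

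To compare the two cases, take flat $h$, Gaussian labels, $\sigma\asymp1$, $M=n$, $N\ge C\log n$, $\|\beta\|\ge\kappa$ and $p=n^aN^2$. The minimax rates are as follows.

| | $0\le a<1$ | $1<a<2$ | $a\ge2$ |
|---|---|---|---|
| $K=2$ | $n^{-1}$ | $n^{a-2}$ | $1$ |
| $K\ge3$ | $n^{-1}$ | $1$ | $1$ |

## 5. Discussion

Estimating the topics requires that a typical word be seen many times. Estimating the coefficients requires only that a typical document contain a few words seen elsewhere. With two topics, it is enough that the whole corpus contain many repeated words.

Several questions remain. For $K\ge3$ and $C_0\le N_*\le C_0\log n$, we prove consistency but not a rate. The frequency profile $h$ is assumed known up to a constant factor. Problem (5) has fixed dimension but is not convex. Confidence intervals, and the extension to growing $K$ with sparse $\beta$, are not treated here.

## References

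Alon, N. and Naor, A. (2006), 'Approximating the cut-norm via Grothendieck's inequality', *SIAM Journal on Computing* **35**.

Battaglia, L., Christensen, T., Hansen, S. and Sacher, S. (2024), 'Inference for regression with variables generated by AI or machine learning', arXiv:2402.15585.

Florescu, L. and Perkins, W. (2016), 'Spectral thresholds in the bipartite stochastic block model', *Conference on Learning Theory*.

Good, I. J. (1953), 'The population frequencies of species and the estimation of population parameters', *Biometrika* **40**.

Guédon, O. and Vershynin, R. (2016), 'Community detection in sparse networks via Grothendieck's inequality', *Probability Theory and Related Fields* **165**.

Jiang, Z. (2026), 'Moment-based inference for regression with latent Dirichlet covariates', arXiv:2605.30718.

Ke, Z. T. and Wang, J. (2024), 'Entry-wise eigenvector analysis and improved rates for topic modeling on short documents', *Mathematics* **12**, 1682.

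Kelly, B. G., Wagner, A. B., Tularak, T. and Viswanath, P. (2013), 'Classification of homogeneous data with large alphabets', *IEEE Transactions on Information Theory* **59**.

Koltchinskii, V. and Li, M. (2023), 'Functional estimation in high-dimensional and infinite-dimensional models', preprint.

Kong, W. and Valiant, G. (2018), 'Estimating learnability in the sublinear data regime', *Advances in Neural Information Processing Systems*.

Montanari, A. and Wu, Y. (2022), 'Fundamental limits of low-rank matrix estimation with diverging aspect ratios', arXiv:2211.00488.

Nakamura, T. (1990), 'Corrected score function for errors-in-variables models: methodology and application to generalized linear models', *Biometrika* **77**.

Paninski, L. (2008), 'A coincidence-based test for uniformity given very sparsely sampled discrete data', *IEEE Transactions on Information Theory* **54**.

Shi, P., Zhou, Y. and Zhang, A. R. (2022), 'High-dimensional log-error-in-variable regression with applications to microbial compositional data analysis', *Biometrika* **109**.

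Stephan, L. and Zhu, Y. (2023), 'A non-backtracking method for long matrix and tensor completion', arXiv:2304.02077.

Tran, H., Liu, Y. and Donnat, C. (2023), 'Sparse topic modeling via spectral decomposition and thresholding', arXiv:2310.06730.

Wu, R., Zhang, L. and Cai, T. T., 'Supervised topic modeling: optimal estimation and statistical inference', manuscript.

Wu, Y. and Yang, P. (2020), 'Optimal estimation of Gaussian mixtures via denoised method of moments', *Annals of Statistics* **48**.

## Supplement: Proofs

### S.1. Proof of Proposition 2.1

Condition on the topic proportions. The tokens are then independent, and each equals $j$ with probability at most $h_j/\kappa$. If $X_j$ counts word $j$ in a fixed set of token positions, then

$$\mathbb EX_j^2\le CTh_j(1+Th_j),\qquad\omega_j(1+Th_j)=T,\qquad\sum_j\omega_j^2h_j^3\le\pi. \tag{7}$$

The last bound holds because $\omega_jh_j\le1$. Note also that $mN_1\asymp T$ and $T\pi=MN_*$. We use the Efron–Stein inequality in the form $\mathrm{Var}\,S\le\sum_t\mathbb E(S-S^{(t)})^2$, where $S^{(t)}$ is computed without token $t$.

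**Lemma S.1.** *Suppose that, given the proportions, the $\xi_i$ are independent of the tokens used in (3). Suppose also that whp*
$$\max_i\|\xi_i\|\le C,\qquad s_{\min}\Big(m^{-1}\sum_{i\in I_0}\xi_iW_i^\top\Big)\ge c. \tag{8}$$
*If $T\pi\to\infty$, then (4) holds whp.*

*Proof.* Condition also on the $\xi_i$. The matrix $L$ is the average of the $mN_1$ independent terms $\pi^{-1}\omega_x\xi_iA_{x\cdot}$, where $x=x_{it}$. Its mean is $(m^{-1}\sum_i\xi_iW_i^\top)\Gamma$. By (7), each entry has variance at most $C/(T\pi)$. This gives the bounds on $L$ and $L^{-1}$.

Next, $\sum_jh_j\|v_j\|^2\le CS/(T\pi)^2$, where $S=\sum_jh_j\omega_j^2X_j^2$ and $X_j$ counts the tokens used in (3). By (7), $\mathbb ES\le CT^2\pi$. Deleting a token with value $x$ changes $S$ by $h_x\omega_x^2(2X_x^{(t)}+1)$, and the remaining counts $X^{(t)}$ are independent of $x$. Hence

$$\mathrm{Var}\,S\le CT\sum_jh_j^3\omega_j^4(1+Th_j)^2\le CT^3\pi=o\big((T^2\pi)^2\big).$$

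So $S\le CT^2\pi$ whp. ∎

It remains to prove (8) for Algorithm 1. Let $W$ be the $K\times m$ matrix of proportions in $I_0$, and now let $X_j$ be the $j$th row sum of $X^{(1)}$. Put

$$H^*=W^\top\Gamma W,\qquad H''=\frac{X^{(1)\top}\Omega AW}{\pi N_1},\qquad H'=\frac{\tilde X^{(1)\top}\Omega AW}{\pi N_1}.$$

*Noise in the first block.* The variables $\varepsilon_i=\|(\pi N_1)^{-1}A^\top\Omega X^{(1)}_{\cdot i}-\Gamma W_i\|$ are independent, and $\mathbb E\varepsilon_i^2\le C/N_*$ by (7). By Chebyshev's inequality, whp

$$\|H''-H^*\|_\square\le m\sum_i\varepsilon_i\le Cm^2N_*^{-1/2}.$$

*The cap.* We have $\|H'-H''\|_\square\le CmS'/N_*$, where $S'=\sum_j\omega_jh_j(X_j-D_j)_+$. Since $(X_j-D_j)_+\le X_j^2/D_j$, we get $\mathbb ES'\le CT\pi/D$. Deleting a token with value $x$ changes $S'$ by at most $\omega_xh_x$, so $\mathrm{Var}\,S'\le CT\pi$. As $D^2/(T\pi)\le1/M$, whp $\|H'-H''\|_\square\le Cm^2/D$.

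*Noise in the second block.* The sum $\sum_j\omega_jh_jX_j$ has mean and variance at most $CT\pi$, so it is at most $CT\pi$ whp. Condition on a first block with this property. For sign vectors $a,b$,

$$a^\top Hb=\frac m{\pi N_1}\sum_{i,t}b_i\,\phi(x_{it}),\qquad\phi(j)=\frac{\omega_j(\tilde X^{(1)}a)_j}{mN_1},$$

where the sum runs over the second block. Its conditional mean is $a^\top H'b$. Moreover $|\phi|\le CD$, and

$$\sum_jh_j\phi(j)^2\le CDT^{-1}\sum_j\omega_jh_jX_j\le CD\pi .$$

Apply Bernstein's inequality with failure probability $2e^{-3m}$, and take a union bound over the $4^m$ pairs $(a,b)$. Whp,

$$\|H-H'\|_\square\le\frac{Cm}{N_*}\big(\sqrt{DT\pi m}+Dm\big)\le Cm^2N_*^{-1/3}.$$

*The eigenvectors.* The matrix $H^*$ is feasible in line 4. Thus $E=\hat H-H^*$ satisfies $\|E\|_\square\le3\|H-H^*\|_\square\le Cm^2N_*^{-1/3}$. Its entries are bounded, so

$$\|E\|^4\le\mathrm{tr}\,E^4=\sum_{i,i'}E_{ii'}\,(E_{i'\cdot}EE_{\cdot i})\le Cm^2\|E\|_\square\le Cm^4N_*^{-1/3}.$$

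By (C1), (C2) and the law of large numbers, the $K$th eigenvalue of $H^*$ is at least $c_1m$ whp. For large $C_0$ we have $\|E\|\le c_1m/4$. The diagonal matrix $\Lambda$ of the top $K$ eigenvalues of $\hat H$ then satisfies $\Lambda\succeq(3c_1m/4)I$. Hence

$$(WU)^\top\Gamma(WU)=\Lambda-U^\top EU\succeq(c_1m/2)I .$$

Since $\|\Gamma\|\le C$, this gives the second part of (8). The identity $U_{i\cdot}=\hat H_{i\cdot}U\Lambda^{-1}$ gives the first. ∎

### S.2. Proof of Lemma 2.2

Constants here may depend on $\lambda$. Let $w_0$ be the center of $\mathcal B'$ and put $\epsilon=\sup_{\mathcal B'}|g|$. Define

$$a_k=R_{k\cdot}^\top/(Rw_0)_k,\qquad a_k'=e_k/w_{0k},\qquad\nu=\sum_kb_k\delta_{a_k}-\sum_k\beta_k\delta_{a_k'} .$$

Then $\nu$ has total mass zero, and $g(w)=g(w_0)+\int\log(a^\top w)\,d\nu(a)$. Let $\mathcal S$ be the set of all $a_k$ and $a'_k$. Let $|\nu|_*$ be the supremum of $\int\phi\,d\nu$ over 1-Lipschitz functions $\phi:\mathcal S\to[-1,1]$.

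The points of $\mathcal S$ are bounded. The matrices with rows $a_k^\top$ and with rows $a_k'^\top$ have bounded inverses, so each family is $\varrho$-separated for a constant $\varrho>0$. Join $a_k$ and $a'_l$ if their distance is less than $\varrho/3$. This gives clusters of at most two points, and different clusters are at distance at least $\varrho/3$.

Take $\phi$ proportional to the indicator of a cluster. This shows that joined points have $|b_k-\beta_l|\le C|\nu|_*$, and that unjoined points have coefficients at most $C|\nu|_*$ in absolute value. The two families have equally many unjoined points, so $d(b,\beta)\le C|\nu|_*$.

For $w\in\mathcal U$, the maps $a\mapsto\log(a^\top w)$ and $a\mapsto a/(a^\top w)$ are bounded and Lipschitz on the convex hull of $\mathcal S$. Hence $|g|+\|\nabla g\|\le\epsilon+C|\nu|_*$ on $\mathcal U$. It remains to show that $|\nu|_*\le C\epsilon$.

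For a cluster $\mathcal G$, put $P_{\mathcal G}(a)=\prod_{a'\in\mathcal S\setminus\mathcal G}\|a-a'\|^2$. For any admissible $\phi$, the ratio $\phi/P_{\mathcal G}$ is bounded and Lipschitz on $\mathcal G$. Since $\mathcal G$ has at most two points, the ratio agrees there with an affine function $l_{\mathcal G}$ with bounded coefficients. The polynomial $\sum_{\mathcal G}l_{\mathcal G}P_{\mathcal G}$ equals $\phi$ on $\mathcal S$, has degree at most $J=4K$, and has bounded coefficients. Therefore

$$|\nu|_*\le C\max_{1\le|\alpha|\le J}\Big|\int a^\alpha\,d\nu\Big|. \tag{9}$$

The zero-sum constraints make $g$ homogeneous of degree zero. So $|g|\le\epsilon$ on a ball of constant radius about $w_0$ in $\mathbb R^K$. Since $a^\top w_0=1$ on $\mathcal S$, for $\|u\|\le1$ and small $t>0$,

$$g(w_0+tu)-g(w_0)=\sum_{r=1}^J\frac{(-1)^{r-1}t^r}r\int(a^\top u)^r\,d\nu+O(t^{J+1}|\nu|_*).$$

Here we used that the Taylor remainder of $a\mapsto\log(1+ta^\top u)$ and its Lipschitz constant are both $O(t^{J+1})$.

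The coefficients of a polynomial of degree $J$ in $u$ are bounded by a constant times its supremum on the unit ball. So every moment in (9) is at most $C(t^{-J}\epsilon+t|\nu|_*)$. Choose $t$ to be a small constant and absorb the second term. ∎

### S.3. Proof of Theorem 3.1

*Conditioning.* Fix an embedding satisfying (4). Let $\mathcal B'$ be concentric with $\mathcal B$ and have half its radius. The following events hold whp.

(a) $\max_{i\in I_1}\|\tilde Z_i-Z_i\|\le\delta:=C\sqrt{\ell/N_*}$. Indeed, each coordinate of each block average has error $O(\sqrt{\ell/N_*})$ with probability at least $3/4$. By Hoeffding's inequality, a median then fails with probability at most $e^{-\ell/8}\le n^{-2}$.

(b) The convex hull of $\{W_i:i\in I_1\}$ contains $\mathcal B'$, and every ball of a given constant radius in $\mathcal B'$ contains a constant fraction of these points. This follows from (C2), a finite net and the law of large numbers.

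Condition on the $W_i$ and on the first halves of the documents, within these events. Increasing $C_0$ makes $\ell/N_*$ smaller than any given constant. Then $f^*(z)=\beta^\top\log(L^{-1}z)$ belongs to $\mathcal F$, and every feasible $Q$ has $(QZ_i)_k\ge\kappa/4$.

Let $\mathcal O$ be the open $r_0$-neighborhood in $\mathbb C^K$ of the convex hull of the $Z_i$. For a small constant $r_0$, every feasible $Q$ has $\mathrm{Re}(Qz)_k\ge\kappa/8$ on $\mathcal O$. Moreover, every $f\in\mathcal F$ maps $\mathcal O$ into a fixed rectangle on which $\psi$ is holomorphic with bounded derivative.

*Bias and variance.* Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions on $\mathcal O$. The mean value property and Cauchy's estimates give

$$\|\nabla^rF(\tilde Z_i)\|/r!\le C_2^{r+1}\|F\|_{\mathcal H},\qquad r\ge0 .$$

Thus the $\mathcal T_i$ are independent random elements of the dual Hilbert space, whose norm we also write as $\|\cdot\|$.

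The $r$ factors in the $r$th tensor are independent. Each has mean $Z_i-\tilde Z_i$ and total variance at most $\tau_r=Cr/N_*$. The tensor therefore has total variance at most

$$(\delta^2+\tau_r)^r-\delta^{2r}\le r\tau_r(\delta^2+\tau_r)^{r-1}.$$

Take $C_0$ so large that $C_2^2(\delta^2+\tau_\ell)\le1/4$. Minkowski's inequality gives

$$(\mathbb E\|\mathcal T_i-\mathbb E\mathcal T_i\|^2)^{1/2}\le CN_*^{-1/2}\sum_{r\ge1}r2^{-r}\le CN_*^{-1/2}.$$

The bias is the tail of the Taylor series:

$$|\mathbb E\mathcal T_iF-F(Z_i)|\le\sum_{r>\ell}C_2^{r+1}\delta^r\|F\|_{\mathcal H}\le C\delta2^{-\ell}\|F\|_{\mathcal H}\le\frac{C\|F\|_{\mathcal H}}{\sqrt{nN_*}} .$$

Define

$$\Lambda_1F=\frac1{n_1}\sum_i\{\mathcal T_iF-F(Z_i)\},\qquad\Lambda_2F=\frac1{n_1}\sum_i\{y_i\mathcal T_iF-\dot\psi(\eta_i)F(Z_i)\}.$$

The label $y_i$ is independent of $\mathcal T_i$, with mean $\dot\psi(\eta_i)$ and variance at most $C\sigma^2$. Variances of independent elements add in a Hilbert space. Hence

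$$\mathbb E\|\Lambda_1\|^2+\mathbb E\|\Lambda_2\|^2\le C\rho. \tag{10}$$

*The basic inequality.* Criterion (5) equals $\mathcal L(f)+\Lambda_1(\psi\circ f)-\Lambda_2f$, where

$$\mathcal L(f)=\frac1{n_1}\sum_i\{\psi(f(Z_i))-\dot\psi(\eta_i)f(Z_i)\}.$$

We have $f^*(Z_i)=\eta_i$, and $\psi$ is strongly convex on bounded intervals. Therefore

$$\frac c{n_1}\sum_i(\hat f-f^*)^2(Z_i)\le\mathcal L(\hat f)-\mathcal L(f^*)\le C(\|\Lambda_1\|+\|\Lambda_2\|)\sup_{\mathcal O}|\hat f-f^*| .$$

Apply Lemma 2.2 to $g(w)=(\hat f-f^*)(Lw)$, with $R=\hat QL$. For a small constant $\lambda$ we have $\mathcal B'\subset L^{-1}\mathcal O\subset\mathcal U$. With $\epsilon=\sup_{\mathcal B'}|g|$, the supremum on the right is at most $C\epsilon$.

The lemma also gives $\|\nabla g\|\le C\epsilon$. So $|g|\ge\epsilon/2$ on a ball of constant radius in $\mathcal B'$, and by (b) the left side is at least $c\epsilon^2$. It follows that

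$$d(\hat\beta,\beta)\le C\epsilon\le C(\|\Lambda_1\|+\|\Lambda_2\|).$$

Markov's inequality and (10) complete the proof. ∎

### S.4. Proof of Theorem 3.2 and Remark 1

*The prior.* For $j\le q=\lfloor p/2\rfloor$, let $\gamma_j=h_{2j}/\sum_lh_{2l}$, and draw $u_j$ independently and uniformly from $\{\pm1\}^K$. Put

$$A_{2j-1,\cdot}=\gamma_j(\mathbf 1+u_j)^\top/2,\qquad A_{2j,\cdot}=\gamma_j(\mathbf 1-u_j)^\top/2 .$$

If $p$ is odd, the last row is zero. Since $\pi\le\omega_1h_1$, the hypothesis gives $h_1\to0$. Monotonicity gives $(1-h_1)/2\le\sum_lh_{2l}\le1/2$. Hence $2h_{2j}\le\gamma_j\le3h_{2j}$ for large $n$, and

$$\Gamma\succeq\sum_j\frac{\omega_{2j}h_{2j}^2}\pi(\mathbf 1-u_j)(\mathbf 1-u_j)^\top .$$

The sequence $\omega_jh_j^2$ is nonincreasing. So the weights here are uniformly $o(1)$ and sum to $1/2-o(1)$, and the right side converges in probability to $(\mathbf 1\mathbf 1^\top+I)/2$. Thus (C1) holds with probability $1-o(1)$. Each topic also has anchor words of total probability $2^{1-K}+o_P(1)$.

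Under this prior, a token of document $i$ selects pair $j$ with probability $\gamma_j$, independently of everything else. It then selects a sign $s=\pm1$ with probability $(1+s\,u_j^\top W_i)/2$.

We use Le Cam's argument. If the mixtures for $(\beta,G)$ and $(\beta',G')$ are within total variation $1/5$, then every estimator has error at least $d(\beta,\beta')/2$ with probability at least $2/5-o(1)$ somewhere in $\Theta$.

*The first term.* Take $\beta=e_1-e_2$ and $\beta'=(1+\delta)\beta$ with $0<\delta\le1$, so that $d(\beta,\beta')=\sqrt2\delta$. Let $\theta\in\mathbf 1^\perp$ have density $\varphi^2$, where $\varphi$ is smooth, compactly supported and positive near zero. Let $G$ and $G'$ be the laws of $\mathrm{softmax}(\theta)$ and $\mathrm{softmax}(\theta/(1+\delta))$. Both satisfy (C2) for small $\kappa$.

The Kullback–Leibler divergence between $(\beta,G)$ and $(\beta',G)$ is at most $Cn\delta^2/\sigma^2$, even if the proportions are revealed. This gives the lower bound $c\min(1,\sigma^2/n)$.

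*The second term.* Let $P$ be the mixture for $(\beta,G)$. Let $P'$ use $\beta'$, with labeled documents drawn from $G'$ and unlabeled ones from $G$. Under both laws, $\eta_i=\beta^\top\theta_i$ for labeled documents. So the $\theta_i$, the labels and the selected pairs have the same joint law. Reveal all of these.

The sign vectors of different pairs are then independent. A pair selected once has a fair sign under both laws, because $\mathbb Eu_j=0$. For any other pair, reveal $u_j$ as well. Unlabeled tokens contribute no divergence. Each labeled token contributes at most $C\delta^2$. Indeed, if $u_j=\pm\mathbf 1$ the two sign laws agree, and otherwise the two probabilities lie in $[\kappa,1-\kappa]$ and differ by $O(\delta)$. Consequently

$$\mathrm{KL}(P\|P')\le C\delta^2nN\sum_j\gamma_j\min(1,T\gamma_j)\le C\delta^2nN_* .$$

If $M=n$, then $P'$ is the mixture for $(\beta',G')$. Otherwise $N_*\ge1$. Smoothness of $\varphi$ bounds the Hellinger distance between $G$ and $G'$ by $C\delta$. So $P'$ is within total variation $C\delta\sqrt n\le C\delta\sqrt{nN_*}$ of the mixture for $(\beta',G)$. In either case, take $\delta^2=c\min\{1,1/(nN_*)\}$. The larger of the two lower bounds is at least $c\min(1,\rho)$. ∎

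*Remark 1.* In the flat case $\gamma_j=1/q$, and at least $q-T$ pairs are never selected. Their $u_j$ are independent of the data. On such a pair, $A_{\cdot l}$ equals $(1/q,0)$ or $(0,1/q)$ with equal probability. Given the data, the contributions of these pairs to $\|\hat A_{\cdot k}-A_{\cdot l}\|_1$ are independent, with mean at least $1/q$ and range at most $2/q$. Hoeffding's inequality gives the claim when $T=o(p)$.

### S.5. Proof of Theorem 4.1

*(i)* Fix an embedding satisfying (4). Form the blocks of Section 2.2 for every $r\le N/2$, and put

$$\hat\mu_r=\frac1{n_1}\sum_{i\in I_1}(1,y_i)\otimes\bar Z_{ir1}\otimes\dots\otimes\bar Z_{irr},\qquad 0\le r\le N/2 .$$

Set $\hat\mu_r=0$ for larger $r$. For fixed $r$ and large $n$, this statistic has variance at most $C_r/n$, because $N_*\ge1$. Its mean is

$$\mu_r(\vartheta)=\mathbb E_G\big[(1,\dot\psi(\beta^\top\log W))\otimes(LW)^{\otimes r}\big],\qquad\vartheta=(\beta,L,G).$$

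Let $\mathcal K$ be the set of $\vartheta$ satisfying (C2), (C3) and $\|L\|,\|L^{-1}\|\le C_1$. With the weak topology on $G$, it is compact and each $\mu_r$ is continuous. Define the metric $\mathrm{dist}(\mu,\mu')=\sum_{r\ge0}2^{-r}\min(1,\|\mu_r-\mu_r'\|)$. Let $\hat\vartheta$ minimize $\mathrm{dist}(\hat\mu,\mu(\cdot))$ over $\mathcal K$. Then

$$\mathrm{dist}(\mu(\hat\vartheta),\mu(\vartheta))\le2\,\mathrm{dist}(\hat\mu,\mu(\vartheta))\to0$$

in probability, uniformly. By compactness, it suffices to show that $\mu(\vartheta)=\mu(\vartheta')$ implies $d(\beta,\beta')=0$.

Moments determine compactly supported signed measures. So $LW$ under $G$ and $L'W$ under $G'$ have the same law. Likewise, the functions $\dot\psi(\beta^\top\log L^{-1}z)$ and $\dot\psi(\beta'^\top\log L'^{-1}z)$ agree almost everywhere under that law, and hence on its support. Put $R=L'^{-1}L$. For $w\in\mathcal B$, all coordinates of $Rw$ are at least $\kappa$. Since $\dot\psi$ is injective, $\beta'^\top\log(Rw)=\beta^\top\log w$ on $\mathcal B$. Lemma 2.2 gives $d(\beta,\beta')=0$.

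*(ii)* Suppose the four coordinates are positive. The negative case follows by reversing the sign of $\eta$ below. Let $\bar W$ be uniform on a small ball about $\mathbf 1/K$ in the slice $\{w_1=w_2\}$ of the simplex. Choose the ball so that $|\beta^\top\log\bar W|$ and $|\beta'^\top\log\bar W|$ are at most $1/2$. Let $\eta$ be uniform on $[-2,-1]$, independently.

The function

$$\zeta\mapsto\beta^\top\log\{\bar W+\zeta(e_1-e_2)\}$$

is strictly concave on $(-\bar W_1,\bar W_1)$. It tends to $-\infty$ at both ends and exceeds $\eta$ at zero. It therefore equals $\eta$ at exactly two points $\zeta_-<0<\zeta_+$. Choose $\zeta\in\{\zeta_-,\zeta_+\}$ at random so that $\mathbb E(\zeta\mid\bar W,\eta)=0$. Let $G$ be the law of $W=\bar W+\zeta(e_1-e_2)$.

The two roots are simple. By the implicit function theorem, each branch maps the range of $(\bar W,\eta)$ diffeomorphically into the interior of the simplex. By compactness, $G$ satisfies (C2) for small $\kappa$. Construct $G'$ from $\beta'$ in the same way. The triple $(\bar W,\eta,y)$ has the same law in both models.

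Use the prior of Section S.4. Form the bipartite multigraph on documents and word pairs, with one edge for each token. It has the same law in both models and is independent of the proportions, the labels and the $u_j$. The expected number of cycles through $r$ documents, including double edges when $r=1$, is at most $(MN^2/q)^r/(2r)$. Since $MN^2/q\le0.3$, the graph is a forest except with probability at most $-\frac12\log0.7<1/5$.

Let $\bar u_j$ be $u_j$ with its first two coordinates replaced by their average, and put $\chi_j=u_{j1}-u_{j2}$. Then

$$u_j^\top W_i=\bar u_j^\top\bar W_i+\chi_j\zeta_i .$$

Condition on the graph and on all $\bar u_j$, $\bar W_i$, $\eta_i$ and $y_i$. The variables $\chi_j$ and $\zeta_i$ are then independent and centered. The probability of a sign pattern $(s_e)$ is

$$\mathbb E\prod_{e=(i,j)}\tfrac12\big(1+s_e\bar u_j^\top\bar W_i+s_e\chi_j\zeta_i\big).$$

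Expand according to the set of edges that contribute the factor $\chi_j\zeta_i$. In a forest, every nonempty edge set has a vertex of degree one. The variable at that vertex appears exactly once, so the term has mean zero.

Only the empty set remains, and its term is the same in both models. The two mixtures thus agree on the event that the graph is a forest, and their total variation distance is below $1/5$. Le Cam's argument completes the proof. ∎

### S.6. Proof of Theorem 4.2

Order the topics so that $\beta=(1,-1)^\top/\alpha$ with $\alpha\in\mathcal J$. Then $W_{i1}=e^{\alpha\eta_i}W_{i2}$.

*The embedding.* The determinant of $\mathbb E\,\xi_iW_i^\top$ is $-\mathrm{Cov}(\tanh y_i,W_{i1})$. The derivative of $w\mapsto\mathbb E(\tanh y_i\mid W_{i1}=w)$ is at least $c$ on $[\kappa,1-\kappa]$. So the covariance is at least $c\,\mathrm{Var}(W_{i1})$, which is bounded below by (C2). Hence (8) holds whp. Since $T\pi=nN_*\to\infty$, Lemma S.1 gives (4) whp. Fix such an embedding.

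*The empirical criterion.* Given the proportions, $\hat\mu(s)$ has mean $\mu(s)=n_1^{-1}\sum_ie^{s\eta_i}Z_i$. For bounded $s$ its variance is at most $C\rho$. This is because its two factors are independent, with bounded means and variances at most $C\sigma^2$ and $C/N_*$. Thus

$$\Delta^2=\int_0^{1+\sqrt2/\kappa}\|\hat\mu(s)-\mu(s)\|^2\,ds\quad\text{satisfies}\quad\mathbb E\Delta^2\le C\rho .$$

Replacing $\hat\mu$ by $\mu$ changes the square root of (6) by at most $2\Delta$. After this replacement, the criterion vanishes when $a=\alpha$ and $(q_1,q_2)$ is proportional to the pair of rows of $L^{-1}$. At the minimizer of (6), therefore,

$$\|q_1^\top\mu(\cdot)-q_2^\top\mu(\cdot+a)\|_{L^2[0,1]}\le4\Delta. \tag{11}$$

*Inverting the criterion.* Write $(b_1,b_2)=q_1^\top L$ and $(b_3,b_4)=q_2^\top L$, so that $\|b\|\ge c$. The function in (11) is

$$s\mapsto\frac1{n_1}\sum_ie^{s\eta_i}W_{i2}\big\{b_1e^{\alpha\eta_i}+b_2-b_3e^{(a+\alpha)\eta_i}-b_4e^{a\eta_i}\big\}.$$

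Expand the expression in braces in the functions

$$\phi_1=1,\qquad\phi_2=e^{(a+\alpha)\eta},\qquad\phi_3=e^{\alpha\eta},\qquad\phi_4=\frac{e^{a\eta}-e^{\alpha\eta}}{a-\alpha},$$

with $\phi_4=\eta e^{\alpha\eta}$ when $a=\alpha$. The coefficient vector is $(b_2,\,-b_3,\,b_1-b_4,\,-(a-\alpha)b_4)$. Its norm is at least $c|a-\alpha|$.

For all $a,\alpha\in\mathcal J$, these four functions are linearly independent on every interval. By (C2) and uniqueness of the Laplace transform, the functions $s\mapsto\mathbb E_G[e^{s\eta}W_2\phi_l(\eta)]$ are linearly independent in $L^2[0,1]$. Their Gram matrix is continuous on the compact set of admissible $(a,\alpha,G)$, so its least eigenvalue is at least a constant.

The integrands are uniformly bounded and Lipschitz in $W$. The empirical Gram matrix therefore converges uniformly to the population one, and whp its least eigenvalue is also bounded below. On that event, the left side of (11) is at least $c|a-\alpha|$. Hence $d(\hat\beta,\beta)\le C|\hat a-\alpha|\le C\Delta$, and Markov's inequality completes the proof. ∎
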